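\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\T}{\mathrm{\scriptscriptstyle T}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calI}{\mathcal{I}}
\allowdisplaybreaks

\title{\bf Maximal multiple robustness and the exact smoothness threshold for causal effects via instrumental variables from an auxiliary population}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under equi-confounding, an instrumental variable in an auxiliary population identifies the average treatment effect in a confounded target population. The existing estimator involves ten nuisance functions. It is consistent under six combinations of working models, and is known to be efficient when all ten functions are estimated well. We determine how far these requirements can be relaxed. We give an estimator that is robust under eight combinations, whose union strictly contains the previous one, and show that no estimator can guarantee uniform consistency under any further pattern of misspecification. We then allow each nuisance function its own H\"older smoothness, possibly zero, and find an explicit necessary and sufficient condition for uniformly valid root-$n$ normal inference. Whenever the condition holds, a single estimator attains the semiparametric efficiency bound, without working models or knowledge of the smoothness. In particular, efficiency is attainable under each of the eight combinations even if the remaining nuisance functions are only bounded and measurable.
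\end{abstract}

\section{Introduction}

Unmeasured confounding is difficult to remove when the population of interest has no instrumental variable (IV). An IV may nevertheless exist in a related population. For example, cigarette prices affect smoking among people with lower incomes but have little influence among those with higher incomes. \citet{li2024} showed how to use such an IV. If the confounding bias is the same in the two populations given covariates, it can be learned in one and subtracted in the other. Their multiply robust (MR) estimator is consistent and asymptotically normal in a union of six models for ten nuisance functions, and is efficient when all ten working models are correct (their Theorem 3). A cross-fitted version is efficient under product rate conditions (their Theorem 4). These results leave open whether six is the most one can have, and whether efficiency needs all ten functions to be estimable.

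One strand of related work develops robust IV estimators in a single sample \citep{wang2018} or with auxiliary data \citep{sun2022,shuai2026}. More generally, \citet{molina2017} and \citet{luedtke2017} showed how a problem with several stages can offer two chances of correct specification at each stage. \citet{robins1997} explained why some modeling is unavoidable for uniform consistency.

A second strand asks how much smoothness root-$n$ estimation requires. For a mean with missing data and $d$ covariates, two H\"older exponents must sum to at least $d/2$ \citep{robins2009}. Above this threshold, higher-order influence functions give efficient estimators \citep{robins2008}, even without smoothness of the covariate density \citep{liu2017,liu2023}. Undersmoothing with repeated sample splitting is a related approach \citep{newey2018,mcclean2024}, and \citet{zhang2026} treat implicitly defined parameters. These results are organized around one pair of nuisance functions, as in the mixed bias class of \citet{rotnitzky2021}. The equi-confounding estimand has three nested stages, and its conditional effects can be smoother than the regressions that define them.

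In this paper, we strengthen the MR theorem of \citet{li2024} and show that the strengthened result is the best possible. First, we enlarge the union from six models to eight, using the same ten working models. Second, we identify twelve pairs of nuisance functions and construct an estimator that is efficient whenever the exponents in each pair sum to more than $d/2$. One member of each pair may have no smoothness. With a common exponent, this lowers the requirement from $d/2$ to $d/4$. Third, we prove a lower bound for each of the twelve pairs. It shows that the threshold is exact, including the boundary case, and it classifies all $2^{10}$ patterns of misspecification.

Section~\ref{sec:id} reviews identification and gives a linear representation of the estimand. Section~\ref{sec:mr} presents the estimators and the converse. Section~\ref{sec:disc} discusses limitations. All proofs are in the supplementary material that follows it.

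\section{Notation, assumptions, and identification}\label{sec:id}

We observe $n$ independent copies of $O=(R,RZ,X,Y,V)$. Here $R=0$ marks the target population and $R=1$ the auxiliary population. The treatment $X$ and the IV $Z$ are binary, $V$ is a covariate vector, and $Y=XY_1+(1-X)Y_0$ for potential outcomes $Y_0,Y_1$. Write $E_0(\cdot)=E(\cdot\mid V,R=0)$, $E_1(\cdot)=E(\cdot\mid V,R=1)$ and $q=P(R=0)$. Let $\Pn$ be the empirical mean and $\hat q=\Pn(1-R)$. Table~\ref{tab:notation} defines the ten nuisance functions
\[
\Delta=(\pi,a,b,\delta,\beta_1,\omega,\mu,\beta_0,\phi_0,\rho).
\]
Our $a,b,\delta,\mu$ are the functions $\mu_0^X,\mu_0^Y,\delta^X,\mu_0$ of \citet{li2024}. We usually omit the argument $V$.

\begin{table}[t]
\centering
\caption{Nuisance functions (top) and quantities derived from them (bottom).}\label{tab:notation}
\begin{tabular}{ll}
\toprule
Notation & Definition\\
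\midrule
$\omega,\ \mu,\ \pi$ & $E(R\mid V)$, \ $E_0(X)$, \ $E_1(Z)$\\
$a,\ b$ & $E(X\mid Z=0,V,R=1)$, \ $E(Y\mid Z=0,V,R=1)$\\
$\delta$ & $E(X\mid Z=1,V,R=1)-a$\\
$\beta_1$ & $\{E(Y\mid Z=1,V,R=1)-b\}/\delta$\\
$\rho$ & $\cov(X,Y-\beta_1X\mid V,R=1)$\\
$\beta_0,\ \phi_0$ & $\{\cov(X,Y\mid V,R=0)-\rho\}/\{\mu(1-\mu)\}$, \ $E_0(Y-\beta_0X)$\\
\midrule
$\gamma,\ \sigma^2,\ \mu_1,\ \phi_1$ & $(1-\omega)/\omega$, \ $\mu(1-\mu)$, \ $a+\pi\delta$, \ $b-\beta_1a$\\
$g_0,\ g_1$ & $\phi_0+\beta_0X$, \ $\phi_1+\beta_1X$\\
$r$ & $(X-\mu)/\sigma^2$\\
$k=k_0+k_1Z$ & $\mu_1+\mu_1(1-\mu_1)(Z-\pi)/\{\pi(1-\pi)\delta\}$\\
$H$ & $(X-k)(Y-g_1)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Identification under equi-confounding}

Let $U$ denote the unmeasured confounders. The following collects the assumptions of \citet{li2024}.

\begin{assumption}\label{ass:id}
(i) $Y_x\indep X\mid V,U,R$ and $P(X=x\mid V,U,R)>0$ for $x=0,1$; (ii) given $(V,R=1)$, $Z\indep U$, $Z\indep Y\mid X,U$, and $\delta\ne0$; (iii) $E(Y_1-Y_0\mid V,U,R)$ does not depend on $U$; (iv) $0<\omega<1$; (v) $\cov(X,Y_0\mid V,R)$ does not depend on $R$.
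\end{assumption}

Part (v) is equi-confounding. Our estimand is the observed data functional $\tau=E\{\beta_0(V)\mid R=0\}$. The next lemma restates two known results in our notation.

\begin{lemma}[\citealp{li2024}, Theorems 1 and 2]\label{lem:known}
Under Assumption~\ref{ass:id}, $\tau=E(Y_1-Y_0\mid R=0)$. The efficient influence function (EIF) of $\tau$ in the nonparametric model is $\{\varphi(O;\Delta)-(1-R)\tau\}/q$, where
\[
\varphi(O;\Delta)=(1-R)\{\beta_0+r(Y-g_0)-\rho/\sigma^2\}-R\gamma(H-\rho)/\sigma^2 .
\]
\end{lemma}

\subsection{A linear representation}

The functions $\theta=(\phi_1,\beta_1,\rho,\phi_0,\beta_0)^\T$ solve five equations in three stages:
\begin{equation}\label{eq:stages}
\begin{gathered}
E_1(Y-g_1)=E_1\{Z(Y-g_1)\}=0;\qquad E_1\{X(Y-g_1)\}=\rho;\\
E_0(Y-g_0)=0,\quad E_0\{X(Y-g_0)\}=\rho .
\end{gathered}
\end{equation}
These equations are linear in $\theta$. Define a $5\times5$ matrix $A$ and vectors $B,\ell$, all known functions of $O$, by requiring for all $\alpha,\theta\in\mathbb R^5$ that
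\begin{align*}
\alpha^\T A\theta&=R(\alpha_1+\alpha_2Z+\alpha_3X)g_1+\{R\alpha_3+(1-R)\alpha_5\}\rho+(1-R)(\alpha_4+\alpha_5X)g_0,\\
\alpha^\T B&=\{R(\alpha_1+\alpha_2Z+\alpha_3X)+(1-R)(\alpha_4+\alpha_5X)\}Y,\qquad \ell^\T\theta=(1-R)\beta_0 .
\end{align*}
Then \eqref{eq:stages} says $E(B-A\theta\mid V)=0$, and $q\tau=E(\ell^\T\theta)$. Substitution also gives
\begin{equation}\label{eq:eif}
\varphi(O;\Delta)=\ell^\T\theta+\alpha^\T(B-A\theta),\qquad \alpha=\sigma^{-2}(\gamma k_0,\gamma k_1,-\gamma,-\mu,1)^\T .
\end{equation}
Each stage contributes one product to the bias of $\varphi$.

\begin{lemma}\label{lem:bias}
Let tildes denote quantities computed from working functions $\tilde\Delta$ with nonzero denominators. Then $E_1(\tilde H)=\rho+E_1\{(\tilde k-k)(\tilde g_1-g_1)\}$, and
\begin{equation}\label{eq:rem}
\begin{aligned}
E\{\varphi(O;\tilde\Delta)\mid V\}-(1-\omega)\beta_0
={}&-\frac{\omega\tilde\gamma}{\tilde\sigma^2}E_1\{(\tilde k-k)(\tilde g_1-g_1)\}
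+\frac{\omega}{\tilde\sigma^2}(\tilde\gamma-\gamma)(\tilde\rho-\rho)\\
&-(1-\omega)E_0\{(\tilde r-r)(\tilde g_0-g_0)\}.
\end{aligned}
\end{equation}
\end{lemma}

\section{Multiply robust estimation}\label{sec:mr}

\subsection{MR estimation with parametric working models}

Equation \eqref{eq:rem} suggests choosing one set of nuisance functions at each stage:
\[
\{\pi,a,\delta\}\text{ or }\{a,b,\beta_1\};\qquad \{\omega\}\text{ or }\{\rho\};\qquad \{\mu\}\text{ or }\{\beta_0,\phi_0\}.
\]
Let $\calM_1,\ldots,\calM_8$ be the eight models in which the working models for the three chosen sets are correct. Table~\ref{tab:models} compares them with the six models of \citet{li2024}. Four are unchanged, two no longer need $\beta_0$, and two are new. The last two need neither the sampling mechanism nor the target propensity score.

\begin{table}[t]
\centering
\caption{Functions that must be correctly modeled, in addition to $\{\pi,a,\delta\}$ (odd indices) or $\{a,b,\beta_1\}$ (even indices).}\label{tab:models}
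\begin{tabular}{lcccc}
\toprule
& $\calM_1,\calM_2$ & $\calM_3,\calM_4$ & $\calM_5,\calM_6$ & $\calM_7,\calM_8$\\
\midrule
\citet{li2024} & $\omega,\mu$ & $\omega,\beta_0,\phi_0$ & $\mu,\rho,\beta_0$ & not covered\\
This paper & $\omega,\mu$ & $\omega,\beta_0,\phi_0$ & $\mu,\rho$ & $\rho,\beta_0,\phi_0$\\
\bottomrule
\end{tabular}
\end{table}

The gain comes from fitting $\rho$ in the auxiliary sample, before $\beta_0$. Let $\Delta(\zeta)$ be parametric working models, with a separate parameter $\zeta_j$ for each function. For a user-specified $D_j(V)$ of the same dimension as $\zeta_j$, solve $\Pn\{D_j(V)\varepsilon_j\}=0$. The residuals $\varepsilon_j$ are as follows.
\begin{itemize}
\item[] \emph{Step 1.} For $\omega,\mu,\pi,a,b$, use $R-\omega$, $(1-R)(X-\mu)$, $R(Z-\pi)$, $R(1-Z)(X-a)$ and $R(1-Z)(Y-b)$.
\item[] \emph{Step 2.} For $\delta$ and $\beta_1$, use $RZ(X-a-\delta)$ and $RZ(Y-g_1)$.
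\item[] \emph{Step 3.} For $\rho$, use $R(H-\rho)$.
\item[] \emph{Step 4.} For $(\phi_0,\beta_0)$ jointly, use $(1-R)(Y-g_0)$ and $(1-R)\{X(Y-g_0)-\rho\}-R\gamma(H-\rho)$.
\end{itemize}
Each step uses the fits from the earlier steps. Put $\hat\tau_{\rm mr}=\Pn\varphi\{O;\Delta(\hat\zeta)\}/\hat q$. We impose the usual conditions for estimating equations.

\begin{assumption}\label{ass:reg}
The parameter set is compact, the working models are continuously differentiable in $\zeta$, and their denominators do not vanish. The estimating functions, $\varphi$, and their derivatives in $\zeta$ have a square-integrable envelope. Given the solutions of the earlier steps, the population equations for each fit have a unique solution, which is interior and has a nonsingular Jacobian.
\end{assumption}

\begin{theorem}\label{thm:mr}
Under Assumption~\ref{ass:reg}, $\hat\tau_{\rm mr}$ is root-$n$ consistent and asymptotically normal in $\cup_{j=1}^8\calM_j$. It attains the semiparametric efficiency bound if all ten working models are correct.
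\end{theorem}

\subsection{Flexible MR estimation}

We now drop the working models. For $s>0$, the H\"older norm of order $s$ is the maximum of the sup norms of the derivatives of order at most $\lceil s\rceil-1$ and the $(s-\lceil s\rceil+1)$-H\"older constants of the highest of these derivatives. For $s=0$ it is the sup norm, so no continuity is required. Fix $\kappa\in(0,1/4)$ and ten exponents $\mathbf s=(s_\pi,s_a,\ldots,s_\rho)\in[0,\infty)^{10}$. Let $\calH(\mathbf s)$ be the set of laws satisfying the following.

\begin{assumption}\label{ass:holder}
(i) $V$ has a density on $[0,1]^d$ with values in $[\kappa,1/\kappa]$; (ii) $\pi,\omega,\mu\in[\kappa,1-\kappa]$, and either $\delta\ge\kappa$ everywhere or $\delta\le-\kappa$ everywhere; (iii) $E(Y^4\mid V)\le1/\kappa$ and $\var(Y\mid X,V,R=0)\ge\kappa$; (iv) the $j$th nuisance function has H\"older norm of order $s_j$ at most $1/\kappa$.
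\end{assumption}

The covariate density need not be smooth. The quantity that governs the problem is
\begin{equation}\label{eq:S}
S=\min\big\{\min(s_\pi,s_a,s_\delta)+\min(s_a,s_b,s_{\beta_1}),\ \ s_\omega+s_\rho,\ \ s_\mu+\min(s_{\beta_0},s_{\phi_0})\big\}.
\end{equation}
Equivalently, $S$ is the minimum of $s_i+s_j$ over the twelve pairs in
\[
\calI=\big(\{\pi,\delta,a\}\times\{b,\beta_1,a\}\big)\cup\{(\omega,\rho),(\mu,\beta_0),(\mu,\phi_0)\}.
\]

Our estimator solves \eqref{eq:stages} by local polynomials whose degrees differ across the stages. Let $D=\lfloor d/2\rfloor$ and $L=\lceil\log n\rceil$. Divide $[0,1]^d$ into cubes $Q$ of side $h$, where $1/h=\lfloor(n/\log^3n)^{1/d}\rfloor$. Let $\calP_j$ be the space of functions that are polynomials of total degree at most $j$ on each cube, and put
\[
\calS=\calP_{3D}\times\calP_{3D}\times\calP_{2D}\times\calP_D\times\calP_D .
\]
On a cube $Q$ with center $v_Q$, write the elements of $\calS$ as $\Pi(v)t$. The vector $t$ holds the coefficients of the monomials in $(v-v_Q)/h$, and its dimension depends only on $d$. In each cube, proceed as follows.
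\begin{itemize}
\item[] \emph{Step 1.} Using the order of the observations, split them into two halves. Split the first half into groups $0,\ldots,L$ of nearly equal size. Let $\hat A_l,\hat B_l,\hat\ell_l$ be the averages of $\Pi^\T A\Pi$, $\Pi^\T B$, $\Pi^\T\ell$ over group $l$.
\item[] \emph{Step 2.} Set $G=\hat A_0^{-1}$ if this inverse exists and has operator norm at most $\log n$. Otherwise set $G=0$. Starting from $t_0=0$, compute
\begin{equation}\label{eq:iter}
t_l=t_{l-1}+G(\hat B_l-\hat A_lt_{l-1}),\qquad l=1,\ldots,L.
\end{equation}
\item[] \emph{Step 3.} Put $\hat\theta=\Pi t_L$ and $\hat\alpha=\Pi G^\T\hat\ell_0$. For each observation in the second half, compute $\hat\varphi=\ell^\T\hat\theta+\hat\alpha^\T(B-A\hat\theta)$. Then exchange the halves.
\end{itemize}
Finally, define
\[
\hat\tau=\Pn\hat\varphi/\hat q,\qquad \hat\nu^2=\Pn\{\hat\varphi-(1-R)\hat\tau\}^2/\hat q^2 .
\]
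If the construction is undefined, for instance because a group is empty, set $(\hat\tau,\hat\nu)=(0,1)$. The procedure does not depend on $\mathbf s$ or $\kappa$. The recursion \eqref{eq:iter} estimates a Neumann series for an inverse matrix, as do the empirical higher-order estimators of \citet{liu2017}. Enlarging a polynomial space so that it contains products is also used for conditional effects by \citet{hou2026}.

\begin{theorem}\label{thm:upper}
(i) If $S>0$, then $\hat\tau-\tau=O_P\{n^{-1/2}+(\log^3n/n)^{S/d}\}$ uniformly over $\calH(\mathbf s)$.

(ii) If $S>d/2$, there are numbers $\nu_n(P)$, bounded above and away from zero, such that
\begin{equation}\label{eq:normal}
\sup_{P\in\calH(\mathbf s)}\ \sup_{x\in\mathbb R}\big|P\{n^{1/2}(\hat\tau-\tau)/\nu_n(P)\le x\}-\Phi(x)\big|\to0,
\end{equation}
where $\Phi$ is the standard normal distribution function. Also $\hat\nu-\nu_n(P)\to0$ in probability uniformly, so Wald intervals have uniformly correct asymptotic coverage.

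(iii) If $S>d/2$, then at every $P\in\calH(\mathbf s)$, $\hat\tau$ is asymptotically linear with the EIF of Lemma~\ref{lem:known}. It therefore attains the semiparametric efficiency bound.
\end{theorem}

\subsection{Optimality}

The condition $S>d/2$ cannot be weakened, whichever pair attains the minimum in \eqref{eq:S}.

\begin{theorem}\label{thm:lower}
(i) If $0\le S<d/2$, there is $c>0$ such that, for all large $n$ and every estimator $T$,
\[
\sup_{P\in\calH(\mathbf s)}P\big\{|T-\tau|\ge c\,n^{-2S/(2S+d)}\big\}\ge1/4 .
\]
(ii) If $S\le d/2$, no estimator satisfies \eqref{eq:normal} with uniformly bounded $\nu_n(P)>0$.

Let $(i,j)\in\calI$ be any pair with $s_i+s_j=S$. Both statements remain true over the smaller class in which Assumption~\ref{ass:id} holds, $V$ is uniform, $Y$ is binary, and all nuisance functions other than $i$ and $j$ are constant.
\end{theorem}

The proof compares two mixtures, following \citet{robins2009}. It uses smooth weights whose squares sum to one, together with a decomposition of the sample into small connected components. These devices appear in the variance estimation bounds of \citet{aronow2026}; see also \citet{shen2020}. The additional difficulty here is to match the full distribution of one observation while keeping the other eight or nine nuisance functions constant.

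Theorems~\ref{thm:upper} and \ref{thm:lower} classify all patterns of misspecification. For a subset $I$ of the ten functions, let $\calH_I$ be $\calH(\mathbf s)$ with $s_j=s>d/2$ for $j\in I$ and $s_j=0$ otherwise. This covers correct working models for $I$ that are smooth in $v$, with the other functions bounded but otherwise unrestricted.

\begin{corollary}\label{cor:class}
If $I$ contains the functions required by one of $\calM_1,\ldots,\calM_8$, then $\hat\tau$ is uniformly asymptotically normal over $\calH_I$ and efficient at each of its laws. Otherwise no estimator is uniformly consistent over $\calH_I$, even if the functions in $I$ are known to be constant.
\end{corollary}

Indeed, \eqref{eq:S} gives $S\ge s$ in the first case. In the second, some pair in $\calI$ lies outside $I$, and $S=0$. Exactly $7\times3\times5=105$ of the $1024$ subsets fall in the first case. The six models of \citet{li2024} cover $7\times12=84$.

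\subsection{Comparison}

The rate condition in Theorem 4 of \citet{li2024}, which follows the approach of \citet{chernozhukov2018}, asks that the product of the $L_2$ errors be $o_P(n^{-1/2})$ for each pair in $\calI$. With the minimax regression rates $n^{-s/(2s+d)}$, the two conditions are
\[
\text{theirs: }\ (s_is_j)^{1/2}>d/2,\qquad\qquad \text{ours: }\ (s_i+s_j)/2>d/4,\qquad (i,j)\in\calI .
\]
The threshold is halved, and the geometric mean is replaced by the arithmetic mean. The second change allows one exponent to be zero, which is why efficiency holds under all eight patterns in Corollary~\ref{cor:class}.

One could instead regard \eqref{eq:eif} as a vector mixed bias problem and bound the bias by the product of the approximation errors of $\alpha$ and $\theta$. That bound pairs the roughest component of $\alpha$ with the roughest component of $\theta$, and so covers only $\calM_1$ and $\calM_8$. The nested degrees in $\calS$ remove the products across stages.

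\section{Discussion}\label{sec:disc}

We have determined which patterns of misspecification, and which combinations of smoothness, permit uniform root-$n$ normal inference under equi-confounding. The converse concerns uniform guarantees and the ten functions in $\Delta$. Working models for a different parametrization could lead to different patterns.

Several questions remain. Below the threshold, the rates in Theorems~\ref{thm:upper}(i) and \ref{thm:lower}(i) do not match, and we do not claim an exact minimax rate there. Theorem~\ref{thm:upper} requires a covariate density bounded above and below, whereas Theorem~\ref{thm:mr} does not. Finally, the bandwidth and the number of groups were chosen for the asymptotic analysis, and we have not studied their finite-sample performance.

\section*{Supplementary material}

\subsection*{S1. Proofs of Lemma~\ref{lem:bias} and Theorem~\ref{thm:mr}}

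\begin{proof}[Proof of Lemma~\ref{lem:bias}]
We have $E_1k=\mu_1$. Since $\cov(Z,X\mid V,R=1)=\pi(1-\pi)\delta$, we also have $\cov(k,X\mid V,R=1)=\mu_1(1-\mu_1)$. Hence, for every $g=\phi(V)+\beta(V)X$,
\begin{equation}\label{eq:riesz}
E_1\{(X-k)g\}=0,\qquad E_0(rg)=\beta .
\end{equation}
By \eqref{eq:stages}, $E_1\{(X-\tilde k)(Y-g_1)\}=\rho$. By \eqref{eq:riesz}, $E_1\{(X-\tilde k)(g_1-\tilde g_1)\}=E_1\{(k-\tilde k)(g_1-\tilde g_1)\}$. Adding these proves the first claim. Similarly, $E_0\{\tilde r(Y-g_0)\}=\rho/\tilde\sigma^2$, and so
\[
E_0\{\tilde\beta_0+\tilde r(Y-\tilde g_0)-\tilde\rho/\tilde\sigma^2\}=\beta_0-E_0\{(\tilde r-r)(\tilde g_0-g_0)\}+(\rho-\tilde\rho)/\tilde\sigma^2 .
\]
Multiply by $1-\omega=\omega\gamma$ and subtract $\omega\tilde\gamma\{E_1(\tilde H)-\tilde\rho\}/\tilde\sigma^2$ to obtain \eqref{eq:rem}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mr}]
Under Assumption~\ref{ass:reg}, $\hat\zeta$ is a consistent and asymptotically linear estimator of the population solution $\tilde\zeta$ \citep[Theorems 2.6 and 3.4]{newey1994}. Let $\tilde\Delta=\Delta(\tilde\zeta)$. By a mean value expansion, $\hat\tau_{\rm mr}$ is an asymptotically linear estimator of $E\varphi(O;\tilde\Delta)/q$. We show that the three products in \eqref{eq:rem} vanish. By uniqueness, a correct working model has the true function as its limit whenever that function gives a residual with conditional mean zero.

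If the models for $\{\pi,a,\delta\}$ are correct, Steps 1 and 2 give $\tilde k=k$. If those for $\{a,b,\beta_1\}$ are correct, they give $\tilde g_1=g_1$. In either case the first product vanishes and $E_1(\tilde H)=\rho$. Step 3 then gives $\tilde\rho=\rho$ when the model for $\rho$ is correct, and Step 1 gives $\tilde\gamma=\gamma$ when the model for $\omega$ is correct. So the second product vanishes.

If the model for $\mu$ is correct, then $\tilde r=r$. Otherwise the models for $\{\beta_0,\phi_0\}$ are correct. At the true $g_0$, the residuals in Step 4 have conditional means $0$ and $\omega(\gamma-\tilde\gamma)(\rho-\tilde\rho)=0$. Thus $\tilde g_0=g_0$, and the third product vanishes. Hence $E\varphi(O;\tilde\Delta)=q\tau$.

If all models are correct, both factors of each product vanish at $\tilde\zeta$. The derivative of \eqref{eq:rem} in $\zeta$ is then zero, and by dominated convergence so is that of $E\varphi\{O;\Delta(\zeta)\}$. Estimation of $\zeta$ therefore does not contribute to the influence function, which is the EIF.
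\end{proof}

\subsection*{S2. Proof of Theorem~\ref{thm:upper}}

Constants $c,C>0$ depend only on $(d,\mathbf s,\kappa)$, and $n$ is large. We write $\|\cdot\|$ for the $L_2(P)$ norm and $|\cdot|$ for Euclidean and operator norms. By Assumption~\ref{ass:holder}(i), three norms on the polynomials of degree at most $3D$ on $Q$ are equivalent, uniformly in $Q$: the coefficient norm, the sup norm, and the $L_2\{P(\cdot\mid V\in Q)\}$ norm. Let $A_Q,B_Q,\ell_Q$ be the means of $\Pi^\T A\Pi,\Pi^\T B,\Pi^\T\ell$ given $V\in Q$.

\begin{lemma}\label{lem:stable}
If $S>0$, then $|A_Q^{-1}|\le C$. The same bound holds for the inverse of the diagonal block of $A_Q$ that pairs $(\alpha_1,\alpha_2)$ with $(\phi_1,\beta_1)$.
\end{lemma}

\begin{proof}
The matrix $A_Q$ is bounded and block triangular, with one diagonal block for each stage. The second and third diagonal blocks are Gram matrices for $E(R\rho^2\mid V\in Q)$ and $E\{(1-R)g_0^2\mid V\in Q\}$. They are uniformly positive definite by Assumption~\ref{ass:holder}(ii).

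For the first block, make the bounded and boundedly invertible changes of coordinates $\alpha_1+\alpha_2Z=p_0(1-Z)+p_1Z$ and $g_1=f_0+f_1\{X-a(v_Q)\}$. Given $V$, the bilinear form has mean
\[
\omega\{(1-\pi)p_0f_0+\pi p_1f_0+\pi\delta p_1f_1\}+\omega\{a-a(v_Q)\}\{(1-\pi)p_0+\pi p_1\}f_1 .
\]
The first term gives a block triangular matrix. Its diagonal blocks are Gram matrices with weights $\omega(1-\pi)$ and $\omega\pi\delta$, each of constant sign and bounded away from zero. Its inverse is therefore bounded. Since $2s_a\ge S>0$, the second term gives a matrix of norm $O(h^{\min(s_a,1)})=o(1)$.
\end{proof}

We use the following consequence. For $p\in\calS$,
\begin{equation}\label{eq:infsup}
\|p\|\le C\sup_{f\in\calS,\ \|f\|\le1}|E(p^\T Af)|.
\end{equation}
To see this, take the coefficients of $f$ on each cube proportional to $A_Q^{-1}$ times those of $p$. The same inequality holds with $A^\T$ in place of $A$, and for the first block alone.

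On each cube define $\bar t=A_Q^{-1}B_Q$, $\bar z=(A_Q^\T)^{-1}\ell_Q$, $\bar\theta=\Pi\bar t$ and $\bar\alpha=\Pi\bar z$. These are uniformly bounded, and for all $f\in\calS$,
\begin{equation}\label{eq:galerkin}
E\{f^\T(B-A\bar\theta)\}=0,\qquad E\{(\bar\alpha^\T A-\ell^\T)f\}=0 .
\end{equation}
Let $\bar\varphi=\ell^\T\bar\theta+\bar\alpha^\T(B-A\bar\theta)$ and $\tau_h=E(\bar\varphi)/q$.

\begin{lemma}\label{lem:approx}
If $S>0$, then $|\tau_h-\tau|\le Ch^{\min(S,D+1)}$. For each fixed $P\in\calH(\mathbf s)$, $\|\bar\varphi-\varphi\|\to0$.
\end{lemma}

\begin{proof}
For any functions $\tilde\alpha(V)$ and $\tilde\theta(V)$, equation \eqref{eq:riesz} and $1-\omega=\omega\gamma$ give
\begin{equation}\label{eq:three}
E\{(\tilde\alpha^\T A-\ell^\T)\tilde\theta\}=E(Ru_1\tilde g_1)+E(Ru_2\tilde\rho)+E\{(1-R)u_3\tilde g_0\},
\end{equation}
where
\[
u_1=\tilde\alpha_1+\tilde\alpha_2Z+\tilde\alpha_3k,\qquad u_2=\tilde\alpha_3+\gamma\tilde\alpha_5,\qquad u_3=\tilde\alpha_4+\tilde\alpha_5X-r .
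\]
All three vanish for the true $\alpha$ in \eqref{eq:eif}. From now on take $\tilde\alpha=\bar\alpha$. By \eqref{eq:galerkin}, $Ru_1$ is orthogonal to $\calP_{3D}+\calP_{3D}X$, $Ru_2$ is orthogonal to $\calP_{2D}$, and $(1-R)u_3$ is orthogonal to $\calP_D+\calP_DX$.

A circle denotes an approximation whose coefficient functions lie in $\calP_D$. By Taylor's theorem, a function with bounded H\"older norm of order $s$ has such an approximation with uniform error $O(\epsilon_s)$, where $\epsilon_s=h^{\min(s,D+1)}$. For $s=0$ the zero function will do. Smooth functions of nuisance functions inherit their smallest exponent. Thus $k$, $g_1$, $\gamma$, $r$, $g_0$ have coefficient functions with respective exponents
\[
s_k=\min(s_\pi,s_a,s_\delta),\quad s_{g_1}=\min(s_a,s_b,s_{\beta_1}),\quad s_\omega,\quad s_\mu,\quad s_{g_0}=\min(s_{\beta_0},s_{\phi_0}).
\]

Since $u_3+r-r^\circ\in\calP_D+\calP_DX$, orthogonality gives $\|(1-R)u_3\|\le\|r-r^\circ\|\le C\epsilon_{s_\mu}$. Next,
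\[
u_2-(\gamma-\gamma^\circ)\bar\alpha_5=\bar\alpha_3+\gamma^\circ\bar\alpha_5\in\calP_{2D},
\]
so $\|Ru_2\|\le\|(\gamma-\gamma^\circ)\bar\alpha_5\|\le C\epsilon_{s_\omega}$. Finally,
\[
p=u_1-\bar\alpha_3(k-k^\circ)=\bar\alpha_1+\bar\alpha_2Z+\bar\alpha_3k^\circ\in\calP_{3D}+\calP_{3D}Z .
\]
For every $g\in\calP_{3D}+\calP_{3D}X$ we have $E(Rpg)=-E\{R\bar\alpha_3(k-k^\circ)g\}$. Inequality \eqref{eq:infsup} for the first block gives $\|Rp\|\le C\epsilon_{s_k}$, and hence $\|Ru_1\|\le C\epsilon_{s_k}$.

By \eqref{eq:galerkin} and $E(B\mid V)=E(A\theta\mid V)$,
\[
q(\tau_h-\tau)=E(\bar\alpha^\T B)-E(\ell^\T\theta)=E\{(\bar\alpha^\T A-\ell^\T)(\theta-\theta^\circ)\}.
\]
Apply \eqref{eq:three} and the Cauchy--Schwarz inequality. The result is at most
\[
C(\epsilon_{s_k}\epsilon_{s_{g_1}}+\epsilon_{s_\omega}\epsilon_{s_\rho}+\epsilon_{s_\mu}\epsilon_{s_{g_0}})\le Ch^{\min(S,D+1)}
\]
in absolute value. Since $q\ge\kappa$, this proves the first claim.

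The true $\theta$ and $\alpha$ also satisfy \eqref{eq:galerkin}. Applying \eqref{eq:infsup} to $\bar\theta-f$ and $\bar\alpha-f$ therefore gives
\[
\|\bar\theta-\theta\|\le C\inf_{f\in\calS}\|\theta-f\|,\qquad \|\bar\alpha-\alpha\|\le C\inf_{f\in\calS}\|\alpha-f\|.
\]
For fixed $P$, both tend to zero, because piecewise constants approximate every $L_2$ function as $h\to0$. The second claim follows from
\[
\bar\varphi-\varphi=(\ell-A^\T\bar\alpha)^\T(\bar\theta-\theta)+(\bar\alpha-\alpha)^\T(B-A\theta)
\]
and the boundedness of $\bar\alpha$ and $E(|B-A\theta|^2\mid V)$.
\end{proof}

\begin{lemma}\label{lem:stoch}
If $S>0$, then uniformly over $\calH(\mathbf s)$,
\[
\Pn(\hat\varphi-\bar\varphi)=O_P\{(n\log n)^{-1/2}\},\qquad \Pn(\hat\varphi-\bar\varphi)^2=O_P(\log^{-2}n).
\]
\end{lemma}

\begin{proof}
Condition on which cube contains each observation. By Chernoff's inequality and a union bound, with probability tending to one every cube count $n_Q$ lies in $[c\log^3n,C\log^3n]$. Work on this event. The cubes are independent, the observations within a cube are independent and identically distributed, and every group has size of order $m=\log^2n$.

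Fix a cube and a training half. Put $\hat z=G^\T\hat\ell_0$ and $e_l=t_l-\bar t$. Let $\mathcal E$ be the event that $|\hat A_0-A_Q|$ is below a small constant. By Lemma~\ref{lem:stable}, the constant can be chosen so that on $\mathcal E$ we have $G=\hat A_0^{-1}$, $|G|\le C$ and $|I-GA_Q|\le1/4$. Hoeffding's inequality gives $P(\mathcal E^c)\le Ce^{-cm}$.

On every outcome, $|\hat z|\le C\log n$ and $|t_L|\le(C\log n)^L\sum_{l\ge1}|\hat B_l|$. The $\hat B_l$ have bounded second moments and are independent of group $0$. So $\mathcal E^c$ contributes at most $\exp(C\log n\log\log n-c\log^2n)=o(n^{-2})$ to each moment below.

On $\mathcal E$ we have $\hat z-\bar z=G^\T(\hat\ell_0-\hat A_0^\T\bar z)$, so $E(|\hat z-\bar z|^21_{\mathcal E})\le C/m$. Moreover,
\[
e_l=(I-GA_Q)e_{l-1}+G\{\hat B_l-\hat A_l\bar t-(\hat A_l-A_Q)e_{l-1}\}.
\]
Given the earlier groups, the last term has mean zero and second moment at most $C(1+|e_{l-1}|^2)/m$. Given group $0$, on $\mathcal E$, it follows that $E|e_l|^2\le(1/16+C/m)E|e_{l-1}|^2+C/m$, and therefore
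\begin{equation}\label{eq:eL}
|E(e_L\mid\text{group }0)|\le4^{-L}|\bar t|\le C/n,\qquad E(|e_L|^2\mid\text{group }0)\le C/m .
\end{equation}

For an observation in the other half,
\[
\hat\varphi-\bar\varphi=(\ell-A^\T\hat\alpha)^\T\Pi e_L+(\hat z-\bar z)^\T\Pi^\T(B-A\bar\theta).
\]
This has second moment at most $C/m$, which proves the second claim. Its mean given the training half is $M=(\bar z-\hat z)^\T A_Qe_L$. Since $\hat z$ depends only on group $0$, \eqref{eq:eL} gives $|EM|\le C/n$ and $EM^2\le C/m^2$.

Let $\xi_Q$ be the average of $\hat\varphi-\bar\varphi$ over the whole cube. It is a convex combination of the averages over the two halves, so
\[
|E\xi_Q|\le\frac Cn,\qquad E\xi_Q^2\le\frac{C}{mn_Q}+\frac{C}{m^2}\le\frac{C}{n_Q\log n}.
\]
By independence across cubes, $E(\sum_Qn_Q\xi_Q/n)^2\le C/n^2+C/(n\log n)$. This proves the first claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
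Let $\psi_h=\{\bar\varphi-(1-R)\tau_h\}/q$ and $\nu_n^2(P)=E\psi_h^2$. The variable $\psi_h$ has mean zero and a uniformly bounded fourth moment. Lemma~\ref{lem:stoch} gives, uniformly,
\[
\hat\tau-\tau=\Pn\psi_h+(\tau_h-\tau)+o_P(n^{-1/2}).
\]
Since $D+1>d/2$, Lemma~\ref{lem:approx} proves (i). It also shows that $\tau_h-\tau=o(n^{-1/2})$ uniformly when $S>d/2$.

On $\{R=0\}$, $\bar\varphi$ equals $\bar rY$ plus a function of $(X,V)$, where $\bar r=\bar\alpha_4+\bar\alpha_5X$. Taking $f=(0,0,0,0,1)^\T$ in \eqref{eq:galerkin} gives $E\{(1-R)\bar rX\}=q$. Hence $E\{(1-R)\bar r^2\}\ge q^2$, and Assumption~\ref{ass:holder}(iii) yields $\nu_n^2(P)\ge\kappa$. The Berry--Esseen inequality now proves \eqref{eq:normal}. Uniform consistency of $\hat\nu$ follows from part (i), the second bound in Lemma~\ref{lem:stoch}, and Chebyshev's inequality for $\Pn\psi_h^2$. This proves (ii).

For fixed $P$, Lemma~\ref{lem:approx} shows that $\psi_h$ converges to the EIF in $L_2(P)$. Both have mean zero, so their empirical means differ by $o_P(n^{-1/2})$. This proves (iii).
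\end{proof}

\subsection*{S3. Proof of Theorem~\ref{thm:lower}}

Fix $(i,j)\in\calI$ with $s_i+s_j=S$. The pair $(a,a)$ is allowed.

\paragraph{Step 1: a causal model within a stratum.}
Let $\lambda=(\Delta,\eta)\in\mathbb R^{11}$ be close to the point $\lambda^*$ at which
\[
\pi=\omega=\mu=\delta=b=\phi_0=\tfrac12,\qquad a=\beta_1=\tfrac14,\qquad \beta_0=\rho=\eta=0 .
\]
Draw $R\sim\text{Bernoulli}(\omega)$, $Z\sim\text{Bernoulli}(\pi)$ and a uniform sign $U$ independently. Given these, let $X,Y_0,Y_1$ be independent Bernoulli variables. The mean of $Y_x$ is $\phi_R+\beta_Rx+U/8$, and the mean of $X$ is
\[
\mu+8\rho U\quad(R=0),\qquad a+\delta Z+8U\Big\{\frac{Z\eta}{\pi}+\frac{(1-Z)(\rho-\eta)}{1-\pi}\Big\}\quad(R=1).
\]
All these probabilities lie in $(0,1)$, and $\cov(X,Y_0\mid R)=\rho$. Thus Assumption~\ref{ass:id} holds whenever $\lambda$ is a function of $V$ with values near $\lambda^*$.

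Let $F(\lambda)$ be the vector of twelve probabilities of $W=(R,RZ,X,Y)$. All are positive. They are affine functions of eleven moments. The first is $ER=\omega$. The means of $(1-R)X$, $(1-R)Y$, $(1-R)XY$ are $1-\omega$ times
\[
\mu,\qquad \phi_0+\beta_0\mu,\qquad \rho+\mu(\phi_0+\beta_0).
\]
The means of $R$ times $Z$, $(1-Z)X$, $ZX$, $(1-Z)Y$, $ZY$, $XY$, $ZXY$ are $\omega$ times
\begin{gather*}
\pi,\qquad(1-\pi)a,\qquad\pi(a+\delta),\qquad(1-\pi)b,\qquad\pi(b+\beta_1\delta),\\
\rho+(a+\pi\delta)\{b+\beta_1(1-a)\},\qquad \eta+\pi(a+\delta)\{b+\beta_1(1-a)\}.
\end{gather*}
These formulas show three things. The nuisance functions of the law are the coordinates $\Delta$. The map $F$ has a smooth inverse near $\lambda^*$, so it is a local diffeomorphism into the probability simplex. Finally, $F$ is quadratic in $a$ and affine in every other single coordinate.

\paragraph{Step 2: matching one observation.}
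Let $w=x\mathbf e_i+y\mathbf e_j$, where $\mathbf e_i,\mathbf e_j$ are coordinate vectors. For small $(x,y)$, the implicit function theorem gives a unique smooth solution $\lambda(w)$ near $\lambda^*$ of
\begin{equation}\label{eq:match}
F(\lambda)+\tfrac12\nabla^2F(\lambda)[w,w]=F(\lambda^*).
\end{equation}
It satisfies $\lambda(0)=\lambda^*$ and $\lambda(-w)=\lambda(w)$. The function $u\mapsto F(\lambda+uw)$ is a polynomial of degree at most three. Therefore, for any symmetric bounded random variable $u$ with $Eu^2=1$,
\begin{equation}\label{eq:single}
EF\{\lambda(w)+uw\}=F(\lambda^*).
\end{equation}
We will use twice the following identity, valid for smooth $\Psi$ with $\Psi(-x,-y)=\Psi(x,y)$:
\begin{equation}\label{eq:even}
\Psi(x,y)-\Psi(x,-y)=\int_0^x\!\!\int_{-y}^{y}\partial_1\partial_2\Psi .
\end{equation}

\paragraph{Step 3: separation.}
Let $K(\lambda)$ be the mean of $\varphi(O;\Delta^*)$ under $F(\lambda)$. By Lemma~\ref{lem:bias}, $K(\lambda)$ equals $(1-\omega)\beta_0$ plus the right side of \eqref{eq:rem} with $\tilde\Delta=\Delta^*$. Both factors in each product there vanish at $\lambda^*$. Hence $K(\lambda^*)=0$ and $\nabla K(\lambda^*)=\mathbf e_{\beta_0}/2$.

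We claim that $\partial_i\partial_jK(\lambda^*)\neq0$. Differentiating \eqref{eq:rem} gives $-8$, $1$ and $2$ for the pairs $(\omega,\rho)$, $(\mu,\beta_0)$ and $(\mu,\phi_0)$. For the other nine pairs it gives $-2E_1(\partial_ik\,\partial_jg_1)$, doubled when $i=j=a$. At $\lambda^*$,
\[
(\partial_\pi k,\partial_\delta k,\partial_ak)=(-\tfrac32,\ \tfrac52-4Z,\ 1),\qquad
(\partial_bg_1,\partial_{\beta_1}g_1,\partial_ag_1)=(1,\ X-\tfrac14,\ -\tfrac14).
\]
The matrix of expectations, with rows $\pi,\delta,a$ and columns $b,\beta_1,a$, is
\[
\begin{pmatrix}-3/2&-3/8&3/8\\ 1/2&-3/8&-1/8\\ 1&1/4&-1/4\end{pmatrix}.
\]
No entry is zero, which proves the claim.

Because $K$ is a linear function of $F$, equation \eqref{eq:match} implies $K\{\lambda(w)\}+\tfrac12\nabla^2K\{\lambda(w)\}[w,w]=0$. Let $\beta_0(x,y)$ be the $\beta_0$ coordinate of $\lambda(w)$. The first derivatives of $\lambda(w)$ vanish at zero, by evenness. Differentiating in $x$ and $y$ thus gives $\partial_1\partial_2\beta_0(0,0)=-2\partial_i\partial_jK(\lambda^*)\ne0$. By \eqref{eq:even}, for all small $x,y>0$,
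\begin{equation}\label{eq:gap}
|\beta_0(x,y)-\beta_0(x,-y)|\ge cxy .
\end{equation}

\paragraph{Step 4: the two mixtures.}
Choose a smooth function $\chi$ supported in $(-1,1)^d$ with $\sum_{z\in\mathbb Z^d}\chi^2(v-z)=1$. Such a function is obtained by normalizing a nonnegative bump that is positive on $[-1/2,1/2]^d$. Let $N\ge4$ be even and $J=N^d$. Take random signs $\xi_z$ that are $N$-periodic in each coordinate of $z$ and change sign when the first coordinate is shifted by $N/2$. Apart from these constraints, they are independent and uniform. Define
\[
u(v)=\sum_{z\in\mathbb Z^d}\xi_z\chi(Nv-z).
\]
The signs active at one point are independent. So $u(v)$ is symmetric, $Eu^2(v)=1$ and $|u|\le2^d$. For every realization, the sign reversal gives $\int_{[0,1]^d}u=0$, and the H\"older norm of $u$ of order $s$ is at most $C_sN^s$.

Set $x=\epsilon N^{-s_i}$, $y=\epsilon N^{-s_j}$ and $w_\pm=x\mathbf e_i\pm y\mathbf e_j$. Under $P_{\pm,\xi}$, let $V$ be uniform, and let $W$ given $V=v$ have law $F\{\lambda(w_\pm)+u(v)w_\pm\}$. For a small fixed $\epsilon>0$, all these laws belong to the smaller class in the theorem.

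No pair in $\calI$ contains both $\omega$ and $\beta_0$. Thus either $\beta_0$ is constant, or $\omega$ is constant and the fluctuation of $\beta_0$ integrates to zero. In both cases
\[
\tau(P_{\pm,\xi})=\beta_0(x,\pm y)=:\tau_\pm
\]
for every $\xi$. By \eqref{eq:gap}, $|\tau_+-\tau_-|\ge cJ^{-S/d}$. Let $\bar P_\pm$ be the average over $\xi$ of the $n$-fold product of $P_{\pm,\xi}$.

\paragraph{Step 5: distance between the mixtures.}
Condition on $V_1,\ldots,V_n$. Join two observations if their values of $u$ involve the same independent sign. Under either mixture, the connected components of this graph are independent.

For a component with $m$ observations, the probability of any configuration of their $W$'s is $\Psi(x,\pm y)$. Here $\Psi$ is the average over $\xi$ of a product of $m$ entries of $F\{\lambda(w)+u(V_l)w\}$. This function is even, because $-\xi$ has the same law as $\xi$. Uniformly in the covariates and in $N$, we have $\Psi\ge c^m$ and $|\partial_1\partial_2\Psi|\le C^m$. There are $12^m$ configurations. By \eqref{eq:even}, the squared Hellinger distance between the two laws of the component is at most $C_1^m(xy)^2$. For $m=1$ it is zero, by \eqref{eq:single}.

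Given one observation, another is joined to it with probability at most $C_0/J$. Counting spanning trees shows that the expected number of components of size $m$ is at most
\[
\binom nm m^{m-2}(C_0/J)^{m-1}\le ne^m(C_0n/J)^{m-1}.
\]
Squared Hellinger distance is subadditive over independent components and dominates squared total variation. So, whenever $J/n$ exceeds a large constant,
\begin{equation}\label{eq:tv}
\operatorname{TV}^2(\bar P_+,\bar P_-)\le(xy)^2\sum_{m\ge2}n(eC_1)^m(C_0n/J)^{m-1}\le Cn^2J^{-1-2S/d}.
\end{equation}

\paragraph{Step 6: conclusion.}
Choose $N$ so that $J/n^{2d/(d+2S)}\to M$, where $M$ is a large constant. Since $S\le d/2$, the bound \eqref{eq:tv} applies. For large $n$, it gives $\operatorname{TV}(\bar P_+,\bar P_-)\le1/2$, while $|\tau_+-\tau_-|\ge c_Mn^{-2S/(2S+d)}$. For any $T$, the events $\{|T-\tau_\pm|<|\tau_+-\tau_-|/2\}$ are disjoint. One of them therefore fails with probability at least $1/4$ under its own mixture, and hence under some $P_{\pm,\xi}$. This proves (i), and also (ii) when $S<d/2$.

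Now let $S=d/2$. For large $n$,
\[
\operatorname{TV}(\bar P_+,\bar P_-)\le C/M,\qquad n^{1/2}|\tau_+-\tau_-|\ge cM^{-1/2},
\]
with $c,C$ independent of $M$. Suppose that $T$ satisfies \eqref{eq:normal} with $\nu_n(P)\le\bar\nu$, and consider the event $\{T\le\max(\tau_+,\tau_-)\}$. Under the mixture with the larger value of $\tau$, its probability tends to $1/2$. Under the other mixture, its probability is at least $\Phi(cM^{-1/2}/\bar\nu)-o(1)$. Hence
\[
\Phi(cM^{-1/2}/\bar\nu)-1/2\le C/M .
\]
The left side is of order $M^{-1/2}$, so this is false for large $M$. This proves (ii). \qed

\end{document}
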